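# A Direct Proof of the Reduction from AUC Maximization to 1-norm Soft Margin Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ranking function with high AUC can be learned by maximizing a soft margin over the $pn$ pairs formed by $p$ positive and $n$ negative instances. Suehiro, Hatano, and Takimoto proved that a soft margin problem over only $p+n$ instances already guarantees a margin on many pairs. Their proof uses product distributions, the duals of both problems, and the KKT conditions. In this paper, we prove their theorem by one substitution and one sum. The same argument improves the guaranteed fraction of pairs from $(1-\sqrt\varepsilon)^2$ to $1-\sqrt\varepsilon$, which is asymptotically tight. It also applies to approximate solutions.

## 1 Introduction

In bipartite ranking, a learner seeks a function that scores positive instances above negative ones. The probability that it orders a random positive–negative pair correctly is its AUC. A large margin on most sample pairs implies a high AUC [5], which suggests maximizing a soft margin over pairs. However, the resulting linear program has a constraint and a slack variable for each of the $pn$ pairs.

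Suehiro, Hatano, and Takimoto [7] replaced this program by one over the $p+n$ instances. Let $\gamma^*$ be the optimal value of the problem over pairs with parameter $\nu=\nu^+\nu^-$. Their main theorem says that solving the smaller problem with parameters $\nu^+,\nu^-$ gives margin at least $\gamma^*$ on at least $(p-\nu^+)(n-\nu^-)$ pairs. Their proof passes to the dual of the problem over pairs, restricts it to product distributions, and dualizes the restricted problem. It then applies complementary slackness and strong duality to the resulting program.

In this paper, we compare the two soft margin problems directly. First, we turn a solution over pairs into a solution over instances with exactly the same value. The positive instances receive the scaled row sums of the slack matrix, and the negative instances receive a single row. Second, we sum the instance slacks over all pairs to count the pairs of small margin. Neither step needs dual variables, optimality conditions, sorting, or integrality of $\nu^\pm$. The proof also lowers the bound on the number of exceptional pairs from $\nu^+n+\nu^-p-\nu^+\nu^-$ to $\max\{\nu^+n,\nu^-p\}$.

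Several earlier studies are related to ours. The reduction and the inequality between the two optimal values are due to [7]. As noted there, SoftRankBoost [3] attains the guarantee of [7] by smooth boosting. A later journal treatment is [8]. We had access only to the abstracts of [3, 8], so our comparison is with the proof in [7], the simplest one we know.

Soft margin objectives are instances of the formula of Rockafellar and Uryasev [4] for conditional value-at-risk. In that language, our first step compares a nested risk measure with a static one, a question studied in [1, 9]. Our second step is Markov's inequality, applied after bounding a pairwise loss by instance losses. Bounds of the latter kind appear in Kotłowski et al. [2]. What we add is the explicit substitution, the short proof it yields, and the sharper count.

## 2 Preliminaries

Let $\boldsymbol x_1^+,\dots,\boldsymbol x_p^+$ and $\boldsymbol x_1^-,\dots,\boldsymbol x_n^-$ be the positive and negative instances, and let $h_1,\dots,h_N$ be ranking functions with values in $[-1,1]$. For $\boldsymbol\alpha$ in the probability simplex $\mathcal P_N$, write

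$$
f=\sum_{k=1}^N\alpha_kh_k,\qquad u_i=\frac{f(\boldsymbol x_i^+)}2,\qquad v_j=-\frac{f(\boldsymbol x_j^-)}2 .
$$

The *margin* of $\boldsymbol\alpha$ on the pair $(i,j)$ is $u_i+v_j$. We fix real numbers $0<\nu^+\le p$ and $0<\nu^-\le n$, and put $\nu=\nu^+\nu^-$. The *value* of a feasible solution means its objective value. The linear programs below are feasible and have values at most $1$, so their optima are attained.

### 2.1 1-norm soft margin over pairs

The problem over pairs is

$$
\begin{aligned}
\gamma^*=\max_{\boldsymbol\alpha\in\mathcal P_N,\ \rho,\ \boldsymbol\xi\ge\mathbf 0}\quad&\rho-\frac1\nu\sum_{i,j}\xi_{ij}\\
\text{sub. to}\quad&u_i+v_j+\xi_{ij}\ge\rho\quad\text{for all }i,j.
\end{aligned}\tag{1}
$$

### 2.2 1-norm soft margin over instances

The problem over instances is

$$
\begin{aligned}
\max_{\boldsymbol\alpha\in\mathcal P_N,\ \rho,\ b,\ \boldsymbol\xi^\pm\ge\mathbf 0}\quad&\rho-\frac1{2\nu^+}\sum_i\xi_i^+-\frac1{2\nu^-}\sum_j\xi_j^-\\
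\text{sub. to}\quad&f(\boldsymbol x_i^+)+b\ge\rho-\xi_i^+\quad\text{for all }i,\\
&-f(\boldsymbol x_j^-)-b\ge\rho-\xi_j^-\quad\text{for all }j.
\end{aligned}\tag{2}
$$

Our goal is to prove the following theorem.

**Theorem 1 (Suehiro, Hatano, and Takimoto [7, Theorem 3]).** *Every optimal solution of (2) has margin at least $\gamma^*$ on at least $(p-\nu^+)(n-\nu^-)$ pairs.*

Problems (1) and (2) are problems (2) and (8) of [7]. That paper names both through their duals. Its "solution of problem (7)" is the weight vector obtained from its problem (8). Its $\gamma^*$ is the optimal value of the dual of our (1), which is the same number as ours because a linear program with a finite optimum has the same value as its dual. This textbook fact serves only to match the notation, and is not used below.

The invertible change of variables $s=(\rho-b)/2$, $t=(\rho+b)/2$, $y_i=\xi_i^+/2$, $z_j=\xi_j^-/2$ rewrites (2) as

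$$
\begin{aligned}
\max_{\boldsymbol\alpha\in\mathcal P_N,\ s,\ t,\ \boldsymbol y,\boldsymbol z\ge\mathbf 0}\quad&s+t-\frac1{\nu^+}\sum_iy_i-\frac1{\nu^-}\sum_jz_j\\
\text{sub. to}\quad&u_i+y_i\ge s,\qquad v_j+z_j\ge t\quad\text{for all }i,j.
\end{aligned}\tag{3}
$$

We work with this form from now on.

## 3 1-norm hard margin optimization over pairs

We begin with the hard margin case, in which all slack variables are fixed at zero. It is not needed later, but it shows where the substitution comes from.

**Theorem 2 ([7, Theorem 2]).** *With all slacks fixed at zero, (1) and (3) have the same optimal value and the same optimal weight vectors.*

*Proof.* Fix $\boldsymbol\alpha$. If $(s,t)$ is feasible for (3), then $\rho=s+t$ is feasible for (1). Conversely, let $\rho$ be feasible for (1), and choose an index $r$ minimizing $u_i$. Then $s=u_r$ and $t=\rho-u_r$ are feasible for (3). Both maps preserve the value. □

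## 4 Reduction from 1-norm soft margin optimization over pairs

In this section, we prove a stronger form of Theorem 1 and then show that it is nearly best possible.

### 4.1 Our proof

As in the hard margin case, a single row $r$ of (1) supplies the constraints for all negative instances. The only new point is that we add to each $u_i$ the scaled slack of its row before choosing $r$.

**Theorem 3.** *Let $M=\max\{\nu^+n,\ \nu^-p\}$.*

*(a) For every feasible solution of (1), there is a feasible solution of (3) with the same $\boldsymbol\alpha$ and the same value.*

*(b) A feasible solution of (3) with value $g$ has margin below $g$ on fewer than $M$ pairs.*

*Proof.* (a) Given $(\boldsymbol\alpha,\rho,\boldsymbol\xi)$, let $y_i=\frac1{\nu^-}\sum_j\xi_{ij}$. Choose an index $r$ minimizing $u_i+y_i$, and set

$$
s=u_r+y_r,\qquad t=\rho-u_r,\qquad z_j=\xi_{rj}.
$$

Then $u_i+y_i\ge s$ by the choice of $r$, and $v_j+z_j\ge t$ is the constraint of (1) for the pair $(r,j)$. The slacks are nonnegative, and the value is

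$$
(\rho+y_r)-\frac1{\nu^+\nu^-}\sum_{i,j}\xi_{ij}-y_r=\rho-\frac1\nu\sum_{i,j}\xi_{ij}.
$$

(b) Write $g=s+t-L$, where $L=\frac1{\nu^+}\sum_iy_i+\frac1{\nu^-}\sum_jz_j\ge0$. A pair with margin below $g$ satisfies $y_i+z_j\ge s+t-(u_i+v_j)>L$. If there are $K\ge1$ such pairs, then

$$
KL<\sum_{i,j}(y_i+z_j)=n\sum_iy_i+p\sum_jz_j\le ML.
$$

This forces $L>0$ and $K<M$. □

*Proof of Theorem 1.* By (a), an optimal solution of (3) has value at least $\gamma^*$. By (b), the number of pairs on which it has margin at least $\gamma^*$ therefore exceeds

$$
pn-M=\min\{(p-\nu^+)n,\ p(n-\nu^-)\}\ge(p-\nu^+)(n-\nu^-).\qquad\square
$$

Part (b) does not assume optimality, so the same reasoning covers approximate solutions.

**Corollary 4.** *Let $0<\varepsilon<1$, $\nu^+=\sqrt\varepsilon\,p$, and $\nu^-=\sqrt\varepsilon\,n$, so that $\nu=\varepsilon pn$. A feasible solution of (2) whose value is within $\delta\ge0$ of the optimum has margin at least $\gamma^*-\delta$ on more than $(1-\sqrt\varepsilon)pn$ pairs.*

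*Proof.* Its value is at least $\gamma^*-\delta$ by (a). Apply (b) with $M=\sqrt\varepsilon\,pn$. □

For $\delta=0$, this improves the count $(1-\sqrt\varepsilon)^2pn$ in [7, Corollary 4].

**Remark.** The proof in [7] also shows that $(p-\nu^+)(n-\nu^-)$ pairs reach the target margin $\hat\rho=s+t$ of an optimal solution. This by-product follows from the usual perturbation argument for $\nu$-SVMs [6]. If more than $\nu^+$ of the $y_i$ were positive, lowering them and $s$ by the same small amount would preserve feasibility and increase the value. Likewise, at most $\nu^-$ of the $z_j$ are positive. Every pair with $y_i=z_j=0$ has margin at least $s+t$.

### 4.2 Tightness

The following example shows that the bound $M$ is correct up to rounding $\nu^+$ and $\nu^-$.

**Proposition 5.** *For all $p,n,\nu^+,\nu^-$ as above, there are two ranking functions for which $\gamma^*>0$ and every optimal solution of (3) has margin $0$ on*

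$$
\max\{(\lceil\nu^+\rceil-1)n,\ (\lceil\nu^-\rceil-1)p\}
$$

*pairs.*

*Proof.* By symmetry, assume that the first term attains the maximum. Let $q=\lceil\nu^+\rceil-1$, and choose $0<c<1-q/\nu^+$. Let $h_1$ and $h_2$ vanish on the negative instances. Let $h_1=c$ on all positive instances, and let $h_2$ be $0$ on the first $q$ positive instances and $1$ on the others. Since $h_1$ has margin $c/2$ on every pair, $\gamma^*\ge c/2$.

Fix $\boldsymbol\alpha=(1-\lambda,\lambda)$ and optimize the other variables of (3). Since all $v_j=0$ and $\nu^-\le n$, the terms in $t$ and $\boldsymbol z$ have maximum $0$. With the best choice of $\boldsymbol y$, the remaining terms equal

$$
s-\frac1{\nu^+}\sum_i\max\{0,s-u_i\}.
$$

This function of $s$ has slope at least $1-q/\nu^+>0$ to the left of $\max_iu_i$, and slope $1-p/\nu^+\le0$ to the right. Its maximum is thus attained at $s=\max_iu_i$ and equals

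$$
\tfrac12\bigl((1-\lambda)c+\lambda(1-q/\nu^+)\bigr).
$$

This is strictly increasing in $\lambda$. Hence every optimal solution has $f=h_2$, which has margin $0$ on $qn$ pairs. □

In particular, the fraction $1-\sqrt\varepsilon$ in Corollary 4 cannot be replaced by a larger number depending only on $\varepsilon$.

## 5 Conclusion and Future Work

We have proved the margin guarantee of Suehiro, Hatano, and Takimoto by transferring slacks from pairs to instances and summing them. The proof gives a stronger count that is tight up to rounding.

Theorem 3 never changes $\boldsymbol\alpha$ and uses no property of the scores $u_i,v_j$. It therefore holds for any class of ranking functions, including a 2-norm ball in a kernel space. It would be interesting to find conditions on the data under which the reduction loses only an $O(\varepsilon)$ fraction of the pairs.
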